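# The Price of a Common Basis: Sharp Worst-Design Rates for Isotropic Group Selection in Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric spike-and-slab lasso (NPSSL) expands every covariate in a basis of the same size and shrinks each orthonormalized group isotropically. Its theory assumes that the truncation errors of the $s$ active components add up to only $\sqrt s$ times a single error. We determine the best worst-case rates of isotropic methods without this assumption, for Gaussian regression on an arbitrary fixed design, components of integer smoothness $\kappa$, and squared empirical loss. Apart from a selection term of order at most $s\log p/n$, they are
$$s^{1+\gamma/(2\kappa+1)}\,n^{-2\kappa/(2\kappa+1)}.$$
If all covariates share a basis, the best exponent over all kinds of basis is $\gamma=1$. For splines of order $r\ge\kappa$ with covariate-specific, quasi-uniform knots at a common resolution, it is $\gamma=1-\kappa/r$, so smoother splines are worse. The lower bounds hold when $n$ is a large power of two and the rate is at most one. They cover every isotropic prior and any data-driven choice among polynomially many bases. Drawing each covariate's number of knots at random gives $\gamma=0$ on every design. With a suitable resolution, penalized least squares attains all three rates, and an NPSSL posterior with known variance attains them up to a logarithmic factor.

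## 1 Introduction

### 1.1 Sparse Additive Regression

A regression surface in many variables can often be described by a few univariate effects. The sparse additive model expresses this as
$$Y_i=f_0(x_i)+\varepsilon_i,\qquad f_0(x_i)=\sum_{j\in S_0}f_{0j}(x_{ij}),\qquad i=1,\dots,n. \tag{1.1}$$
We take the design points $x_i\in[0,1]^p$ to be fixed and the errors to be independent $\mathcal N(0,1)$. For a fixed integer $\kappa\ge1$, let $\mathcal F_s$ be the class of such $f_0$ with $|S_0|\le s$, $f_{0j}\in\mathcal C^\kappa[0,1]$ and $\max_{0\le l\le\kappa}\|f_{0j}^{(l)}\|_\infty\le1$. The benchmark for squared error is
$$\frac{s\log p}{n}+s\,n^{-2\kappa/(2\kappa+1)}. \tag{1.2}$$
With $\log(p/s)$ in place of $\log p$, this is the minimax rate for Sobolev components and independent covariates [12].

A standard approach replaces each component by $d$ basis functions [16] and then selects groups of coefficients [13, 19]. The NPSSL of Bai, Moran, Antonelli, Chen and Boland [2] takes this approach. It uses one value of $d$ for all covariates, orthonormalizes each group, and assigns a prior that depends only on the group norms.

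### 1.2 The Truncation Bias

Theorem 4 of [2] states posterior contraction at the rate (1.2) under assumptions labeled (B1)–(B6). Assumptions (B3) and (B4) are upper and lower eigenvalue bounds for the basis matrix. Assumption (B6) requires the vector $\delta$ of truncation errors to satisfy
$$\|\delta\|\lesssim\sqrt{sn}\,d^{-\kappa}. \tag{1.3}$$
The same condition appears in [1], and both papers describe it as a property of B-splines. However, univariate approximation and the triangle inequality give only $\|\delta\|\lesssim s\sqrt n\,d^{-\kappa}$. The difference matters as soon as $s$ grows. We ask what rates remain possible without (1.3), when the prior, the basis and its size may all be retuned.

Methods that regularize with a smoothness norm do not need (1.3). Tan and Zhang [18] obtain (1.2) under a compatibility condition, and Suzuki [17] obtains optimal rates for Gaussian process mixtures without such a design condition. The closest work on truncation is by Bhattacharya, Fan and Mukherjee [4]. They observe that cross terms between approximation errors can dominate, and remove them by debiasing when the joint covariate density is bounded uniformly in the dimension. We know of no earlier result that determines the cost of these cross terms over all designs.

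Our contributions are as follows.

1. We construct a design whose spline groups are exactly orthogonal, but on which (1.3) fails by the full factor $\sqrt s$.
2. We prove lower bounds for all isotropic priors and fits, for large dyadic $n$ and rates at most one. One bound covers every common basis. The other covers splines with covariate-specific quasi-uniform knots at a common resolution.
3. We attain both bounds on every design, up to the selection term in (1.2). The second requires an unbiased spline approximation on randomly staggered knots.
4. We show that random degrees of freedom, drawn without looking at the data, make (1.3) hold in mean square on every design.

For twice differentiable components, the rates without the selection term are:

| Basis | Worst-design squared error |
|---|---|
| Best common basis | $s^{6/5}n^{-4/5}$ |
| Cubic splines, best quasi-uniform knots at a common resolution | $s^{11/10}n^{-4/5}$ |
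| Linear splines, staggered knots | $O(s\,n^{-4/5})$ |
| Cubic splines, random degrees of freedom | $O(s\,n^{-4/5})$ |

Section 2 defines the procedures. Section 3 gives the lower bounds and Section 4 the upper bounds. Section 5 discusses their scope. All proofs are in Appendix A.

### 1.3 Notation

We identify a function on $[0,1]^p$ with its vector of values at the design points. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_n=\|\cdot\|/\sqrt n$. A spline of order $r$ is a right-continuous piecewise polynomial of degree less than $r$, with $r-2$ continuous derivatives if $r\ge2$. Knot sequences extend over the real line.

We fix an integer $r\ge\kappa$ and a constant $\Lambda\ge2$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\kappa,r,\Lambda)$. For $\gamma\in[0,1]$, put
$$D_\gamma=(ns^\gamma)^{1/(2\kappa+1)},\qquad 
\rho_\gamma^2=\frac{sD_\gamma}{n}=s^{1+\gamma}D_\gamma^{-2\kappa}=s^{1+\frac{\gamma}{2\kappa+1}}n^{-\frac{2\kappa}{2\kappa+1}}. \tag{1.4}$$

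## 2 Isotropic Group Selection

A *model* is a collection $V_1,\dots,V_p$ of finite-dimensional spaces of functions on $[0,1]$, each containing the constants. Let $W_j\subset\mathbb R^n$ consist of the centered versions of the vectors $(h(x_{ij}))_{i\le n}$ with $h\in V_j$. Write $m_j=\dim W_j$, and let $P_j$ be the orthogonal projection onto $W_j$. The members of the model are
$$f=\mu\mathbf 1+\sum_{j=1}^p g_j,\qquad g_j\in W_j.$$
After orthonormalization, $g_j=\widetilde X_j\beta_j$ with $\widetilde X_j^T\widetilde X_j=nI_{m_j}$.

**Definition 1.** A prior on $(\mu,\sigma^2,g_1,\dots,g_p)$ is *isotropic* if it is invariant under every orthogonal transformation of any single $g_j$ within $W_j$. Its posterior is formed with the $\mathcal N_n(f,\sigma^2I)$ likelihood. Improper priors are allowed when the posterior is proper.

A fit $\hat f=\hat\mu\mathbf 1+\sum_j\hat g_j$ is *isotropic* if each $\hat g_j$ is a scalar multiple of
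$$P_j\Big(Y-\hat\mu\mathbf 1-\sum_{l\ne j}\hat g_l\Big).$$

The NPSSL prior is isotropic for all hyperparameters and hyperpriors, including any independent prior on $\sigma^2$. Every fixed point of the coordinate ascent algorithm in [2] is an isotropic fit. So are the group lasso, group SCAD and group MCP on orthonormalized groups [7], and least squares on any selected set of groups.

**Definition 2.** A model has *type I* (common basis) if $V_1=\dots=V_p$. It has *type II* (common resolution) if, for some $d\ge1$, each $V_j$ is the space of splines of order $r$ on a knot sequence whose gaps all lie in $[1/(\Lambda d),\Lambda/d]$. The knots may depend on $j$.

We associate $\gamma=1$ with type I and $\gamma=1-\kappa/r$ with type II. Type I places no restriction on the kind of basis or its dimension.

## 3 Lower Bounds

### 3.1 Aligned Truncation Errors on an Orthogonal Design

One might expect (1.3) to follow when the basis matrix is well conditioned. Our first result rules this out.

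**Proposition 1.** *Let $n$ and $d$ be powers of two and put $N=2^rd$. Suppose that $s\le p$ and $n\ge N\max\{p,N\}$. Let every $V_j$ be the space of splines of order $r$ with knots $\mathbb Z/d$. There are a design, with each covariate uniform on $\{0,1/N,\dots,1-1/N\}$, and an $f_0\in\mathcal F_s$ such that $W_1,\dots,W_p$ are mutually orthogonal and every member $f$ of the model satisfies*
$$\|f-f_0\|_n^2\ge c\,s^2d^{-2\kappa}.$$

Here $\widetilde X^T\widetilde X=nI$, so (B3) and (B4) hold with constants equal to one. At the value $d\asymp n^{1/(2\kappa+1)}$ used in [2], the bias exceeds the second term of (1.2) by a factor of order $s$.

**Remark 1.** A restriction on $p$ is unavoidable here. With $d$ columns per group, (B4) gives $\operatorname{tr}(\widetilde X^T\widetilde X)\ge pdn\nu_1$. The rank is at most $n$, so the bound $\lambda_{\max}\le k_1n$ in (B3) forces $pd\le k_1n/\nu_1$. These two assumptions therefore exclude $p\gg n$. Our upper bounds use neither.

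### 3.2 Limits on Contraction Rates

The bias in Proposition 1 could be reduced by increasing $d$ or changing the basis. The next theorem limits what such changes can achieve.

**Theorem 1 (lower bounds).** *Fix type I or type II, with its value of $\gamma$. There are constants $c>0$ and $n_0$ for which the following holds. Let $n\ge n_0$ be a power of two, and suppose that $2\le s\le p$ and $\rho_\gamma\le1$.*

*Then there is a design such that, for every list of at most $\exp(cD_\gamma)$ models of the given type, there are an $f_0\in\mathcal F_s$ and an event of probability at least $1-\exp(-cn\rho_\gamma^2)$ with the following property. On this event, simultaneously for all models in the list, every isotropic fit satisfies*
$$\|\hat f-f_0\|_n^2\ge c\rho_\gamma^2, \tag{3.1}$$
*and the posterior of every isotropic prior satisfies*
$$\Pi\big(\|f-f_0\|_n^2<c\rho_\gamma^2\mid Y\big)\le\exp(-cn\rho_\gamma^2). \tag{3.2}$$
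*For type II, $f_0$ does not depend on the list.*

**Remark 2.** The list may depend on the design, and its permitted length grows faster than any power of $n$. The event is the same for all priors and all listed models. Hence the bounds persist when the model and hyperparameters are chosen by cross-validation, empirical Bayes or an oracle. For type II they also apply, by conditioning, to knots drawn independently of $Y$.

**Remark 3.** In the type I design, all covariates have the same uniform distribution on a grid. Any single rule that builds a basis from a covariate's marginal distribution, such as placing knots at quantiles, therefore produces a type I model. If $p\le4n/D_1$, then $\|\sum_jg_j\|^2\ge\frac12\sum_j\|g_j\|^2$ for all centered functions $g_j$ of the individual covariates. Thus (B4) holds for every basis. For larger $p$, the construction may repeat inactive covariates.

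**Remark 4.** At $p=s=\lfloor n^{\kappa/(\kappa+1)}\rfloor$ we have $\rho_1\asymp1$, whereas (1.2) tends to zero polynomially. The common-basis procedures of Theorem 1 are then inconsistent in the worst case.

## 4 Randomized Knots and Matching Upper Bounds

### 4.1 Controlling the Truncation Bias

Fix an integer $d\ge1$. We consider three ways to choose knots for splines of order $r$. All random choices are independent across covariates and independent of the data.

- **Scheme I** (equal spacing, $\gamma=1$). Use the knots $\mathbb Z/d$.
- **Scheme II** (staggered knots, $\gamma=1-\kappa/r$). Independently draw $\iota$ uniformly from $\{0,1,2\}$ and $U$ uniformly from $[-1/2,1/2)$. Start with $\mathbb Z/d$. If $\iota\in\{0,1\}$, move each knot $i/d$ with $i\equiv\iota\pmod2$ to $(i+U)/d$. If $\iota=2$, move nothing.
- **Scheme III** (random degrees of freedom, $\gamma=0$). Draw an integer $L\ge0$ with $\mathbb P(L\ge l)=3^{-l}$, and use the knots $\mathbb Z/(2^Ld)$.

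Schemes I and II produce models of types I and II, respectively. Since $\mathbb E\,2^L=2$, all three schemes have $\mathbb E\,m_j\le Cd$.

**Theorem 2 (truncation bias).** *Under each scheme, with its value of $\gamma$, and for each $f_0\in\mathcal F_s$, there are splines $G_j\in V_j$, $j\in S_0$, depending only on $f_0$, $s$ and the random choices of the scheme, such that*
$$\sup_{x\in[0,1]^p}\mathbb E\Big[f_0(x)-\sum_{j\in S_0}G_j(x_j)\Big]^2\le C s^{1+\gamma}d^{-2\kappa},\qquad \mathbb E\|G_j\|_\infty\le C\sqrt s. \tag{4.1}$$

The bound is pointwise, so it holds in mean square on every design.

The proof makes the approximants nearly unbiased, so that their independent errors add in quadrature, as in Maurey's argument [10]. Scheme III uses the randomly truncated telescoping sum of Rhee and Glynn [14]. Scheme II samples truncated powers after subtracting an interpolant, a device related to one of Siegel and Xu [15]. The additional difficulty there is to keep the knots separated while preserving unbiasedness.

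### 4.2 Risk and Posterior Contraction Rates

Discard groups with $m_j=0$, and put $\operatorname{pen}(S)=\sum_{j\in S}(m_j+\log p)$. Let $(\hat S,\hat f)$ minimize
$$\|Y-f\|^2+8\operatorname{pen}(S)\quad\text{over }S\text{ and }f\in\mathbb R\mathbf 1+\sum_{j\in S}W_j. \tag{4.2}$$
This is an isotropic fit.

For the Bayesian procedure, let $\Psi(\beta\mid\lambda)\propto e^{-\lambda\|\beta\|}$ be the group lasso density. Fix $\sigma^2=1$, give $\mu$ a flat prior, and independently let
$$\beta_j\sim(1-\theta_j)\Psi(\cdot\mid\lambda_0)+\theta_j\Psi(\cdot\mid\lambda_1),\qquad
\lambda_0=4pn^2,\quad\lambda_1=\frac1n,\quad\theta_j=(pe^{m_j})^{-5}. \tag{4.3}$$
This is the NPSSL prior with deterministic, size-dependent mixing weights.

**Theorem 3 (upper bounds).** *Let $2\le s\le\min\{n,p\}$. For every design, every $f_0\in\mathcal F_s$, every integer $d\ge1$ and each scheme, the estimator (4.2) satisfies*
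$$\mathbb E\|\hat f-f_0\|_n^2\le C\Big\{s^{1+\gamma}d^{-2\kappa}+\frac{s(d+\log p)}n\Big\}. \tag{4.4}$$
*With $\epsilon_n^2=s^{1+\gamma}d^{-2\kappa}+s(d\log n+\log p)/n$, the posterior under (4.3) satisfies, for all $\tau>0$,*
$$\mathbb E\,\Pi\big(\|f-f_0\|_n^2>\tau\epsilon_n^2\mid Y\big)\le C/\tau+e^{-n/2}. \tag{4.5}$$
*Expectations are over the noise and the knots.*

Taking $d=\lceil D_\gamma\rceil$ in (4.4) gives $\rho_\gamma^2+s\log p/n$. Both lower bounds in (3.1) are therefore sharp up to constants whenever $\log p\lesssim D_\gamma$.

Taking $d=\lceil(ns^\gamma/\log n)^{1/(2\kappa+1)}\rceil$ in (4.5) gives
$$\epsilon_n^2\asymp\rho_\gamma^2(\log n)^{2\kappa/(2\kappa+1)}+\frac{s\log p}n.$$

**Remark 5.** Under Scheme III, the estimator (4.2) with $d\asymp n^{1/(2\kappa+1)}$ attains (1.2) on every design without knowledge of $s$. The same is true under Scheme II when $r=\kappa$.

## 5 Discussion

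Bai et al. [2] identify a single value of $d$ as a limitation when the components differ in smoothness. Our results show that it is a limitation even when all components have the same known smoothness. For isotropic methods, a common basis costs a factor $s^{1/(2\kappa+1)}$ in the second term of (1.2) on the worst design. Staggering quasi-uniform knots removes exactly the fraction $\kappa/r$ of this exponent. Random degrees of freedom remove all of it, while roughly doubling the expected number of coefficients.

These are worst-design results in empirical norm. They do not assert a loss under independent covariates, and they do not apply to priors that weight coefficients by roughness.

On the constructive side, $d$ is tuned using $\kappa$, and also $s$ when $\gamma>0$. We make no computational claim for (4.2). The posterior upper bound assumes a known variance and carries a logarithmic factor, whose necessity we have not determined.

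## References

[1] Bai, R. (2021). Spike-and-slab group lasso for consistent estimation and variable selection in non-Gaussian generalized additive models. arXiv:2007.07021, version of June 2021.

[2] Bai, R., Moran, G. E., Antonelli, J. L., Chen, Y. and Boland, M. R. (2022). Spike-and-slab group lassos for grouped regression and sparse generalized additive models. *J. Amer. Statist. Assoc.* 117. arXiv:1903.01979.

[3] Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

[4] Bhattacharya, S., Fan, J. and Mukherjee, D. (2024). Deep neural networks for nonparametric interaction models with diverging dimension. *Ann. Statist.* 52. arXiv:2302.05851.

[5] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

[6] de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

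[7] Breheny, P. and Huang, J. (2015). Group descent algorithms for nonconvex penalized linear and logistic regression models with grouped predictors. *Stat. Comput.* 25.

[8] Gao, C., van der Vaart, A. W. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.* 48.

[9] Hedayat, A. S., Sloane, N. J. A. and Stufken, J. (1999). *Orthogonal Arrays*. Springer.

[10] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

[11] Prouhet, E. (1851). Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris* 33.

[12] Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

[13] Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. *J. R. Stat. Soc. B* 71.

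[14] Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

[15] Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.

[16] Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

[17] Suzuki, T. (2012). PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. *Proc. COLT*, PMLR 23.

[18] Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47. arXiv:1704.07229.

[19] Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68.

## Appendix A: Proofs of Main Results

### A.1 Preliminary Lemmas

Let $\mathcal G_M=\{0,1/M,\dots,1-1/M\}$, and let $\operatorname{sd}_M(h)$ be the standard deviation of $h$ under the uniform distribution on $\mathcal G_M$. Write
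$$\Delta_ah(x)=h(x+a)-h(x),\qquad T_y(x)=\frac{(x-y)^{r-1}}{(r-1)!}\,1\{x\ge y\}.$$

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and put $c_0=1/\max_{0\le l\le\kappa}\|\varphi^{(l)}\|_\infty$. For $\omega\in[-1,1]^M$, define
$$b_{M,\omega}(x)=c_0M^{-\kappa}\sum_{i=0}^{M-1}\omega_i\,\varphi(Mx-i). \tag{A.1}$$
This is an admissible component for $\mathcal F_s$, and $b_{M,\omega}(i/M)=c_0M^{-\kappa}\omega_i$.

We use two classical facts.

**(F1)** [6, Chapter XII]. Let $1\le k\le r$, and let $F\in\mathcal C^k(\mathbb R)$ have compact support. On equally spaced knots with gap $a$, there is a spline $A$ of order $r$ with $\|F-A\|_\infty\le Ca^k\|F^{(k)}\|_\infty$.

**(F2)** [3, Lemma 2.2]. If $w$ is uniform on the unit sphere of a subspace of dimension at least $m$, then $\mathbb P(|\langle w,a\rangle|>\|a\|/2)\le2e^{-m/8}$ for every vector $a$.

The first lemma is a standard orthogonal array construction; see [9].

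**Lemma 1.** *Let $N$ and $Q$ be powers of two. Identify $H=\mathbb F_2^{\log_2N}$ with $\{0,\dots,N-1\}$ by binary expansion. Let $\pi:\mathbb F_Q\to H$ be $\mathbb F_2$-linear with image $H_0$. For $(u,v)$ uniform on $H\times\mathbb F_Q$ and $\alpha\in\mathbb F_Q$, put $K_\alpha=u+\pi(\alpha v)$, with addition in $H$.*

*Each $K_\alpha$ is uniform on $H$ and independent of $v$. For $\alpha\ne\alpha'$, the pair $(K_\alpha,K_{\alpha'})$ is uniform on the pairs whose difference lies in $H_0$.*

*Proof.* Given $v$, the variable $K_\alpha$ is uniform. The difference $K_\alpha-K_{\alpha'}=\pi((\alpha-\alpha')v)$ is uniform on $H_0$. It is a function of $v$, so it is independent of $K_\alpha$. ∎

The next lemma bounds how much a spline with separated knots can oscillate on a finer grid.

**Lemma 2.** *Let $4r\le N\le M$, with $N$ and $M$ powers of two. Define the seminorm*
$$\ell(h)=\frac1M\sum_{x\in\mathcal G_M\cap[1/4,1/2)}|\Delta_{1/M}^rh(x)|.$$
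*Every function satisfies $\ell(h)\le2^r\operatorname{sd}_M(h)$. Every spline of order $r$ whose knots are at least $2r/N$ apart satisfies*
$$\ell(h)\le C(N/M)^r\operatorname{sd}_N(h).$$

*Proof.* For the first claim, subtract the mean of $h$ on $\mathcal G_M$, expand the differences, and apply Cauchy–Schwarz.

For the second, subtract the mean of $h$ on $\mathcal G_N$. The seminorm uses only values in $[1/4,3/4]$. On this interval, $h$ is a polynomial of degree less than $r$ plus $\sum_yJ_yT_y$. Here $y$ runs over the knots in $(1/4,3/4]$, and $J_y$ is the jump of $h^{(r-1)}$ at $y$.

The difference $\Delta_{1/M}^rT_y(x)$ vanishes unless $x<y\le x+r/M$. This occurs for at most $r$ grid points, and at those points its absolute value is at most $2^r(r/M)^{r-1}$. Therefore
$$\ell(h)\le CM^{-r}\sum_y|J_y|.$$

Each of $[y-r/N,y)$ and $[y,y+r/N)$ contains exactly $r$ points of $\mathcal G_N$. On each interval $h$ is a polynomial, and its constant derivative $h^{(r-1)}$ equals $N^{r-1}\Delta_{1/N}^{r-1}h$ evaluated at the first of these points. Thus
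$$|J_y|\le(2N)^{r-1}\sum_{x\in\mathcal G_N\cap[y-r/N,\,y+r/N)}|h(x)|.$$
These windows are disjoint for distinct knots. Summing gives $\sum_y|J_y|\le2^{r-1}N^r\operatorname{sd}_N(h)$. ∎

**Lemma 3 (unbiased splines).** *Let $F\in\mathcal C^r(\mathbb R)$ have compact support. There is a random spline $G$ on the knots of Scheme II such that*
$$\mathbb E\,G(x)=F(x)\ \text{ for all }x,\qquad\|G-F\|_\infty\le Cd^{-r}\|F^{(r)}\|_\infty.$$

*Proof.* Write $y\in\mathbb R$ uniquely as $(i+a)/d$ with $i\in\mathbb Z$ and $a\in[-1/2,1/2)$. Put $y_k=(i+2k-1)/d$ for $k=1,\dots,r$. The indices of these knots have parity opposite to $i$. Let $q_k(y)$ be the Lagrange weights for evaluating at $y$ a polynomial of degree less than $r$ from its values at $y_1,\dots,y_r$. They satisfy $|q_k(y)|\le C$. Define
$$\Gamma_y=T_y-\sum_{k=1}^rq_k(y)T_{y_k}.$$
This function vanishes for $x<y$. It also vanishes for $x\ge y_r$, because the weights reproduce the polynomial $z\mapsto(x-z)^{r-1}$. Hence $\Gamma_y$ is supported in $[y,y+2r/d]$, and $\|\Gamma_y\|_\infty\le Cd^{1-r}$.

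For $\iota\in\{0,1\}$, set
$$R=\int F^{(r)}(y)\,\Gamma_y\,dy,\qquad 
R_{\iota,U}=\frac1d\sum_{i\equiv\iota\ (\mathrm{mod}\ 2)}F^{(r)}\Big(\frac{i+U}d\Big)\Gamma_{(i+U)/d}.$$
By the support bound, both functions have supremum norm at most $Cd^{-r}\|F^{(r)}\|_\infty$. The function $R_{\iota,U}$ is a spline on the knots determined by $(\iota,U)$, and
$$\mathbb E_U(R_{0,U}+R_{1,U})=R.$$
Taylor's formula gives $F=\int F^{(r)}(y)T_y\,dy$. Consequently $F-R$ is a finite combination of the $T_{i/d}$, and is a spline with knots $\mathbb Z/d$.

Let $A_\iota$ be the approximant of $F$ from (F1), with $k=r$, on the unmoved knots $\{i/d:i\not\equiv\iota\ (\mathrm{mod}\ 2)\}$. Define
$$G=\begin{cases}A_\iota+3R_{\iota,U},&\iota\in\{0,1\},\\ 3(F-R)-A_0-A_1,&\iota=2.\end{cases}$$
In each case $G$ has the required knots, and averaging gives $\mathbb EG=F$. The error bound is immediate for $\iota\in\{0,1\}$. For $\iota=2$, it follows from $G-F=(F-A_0)+(F-A_1)-3R$. ∎

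### A.2 Proofs for Section 3

In this subsection, distributions of covariates refer to a uniformly chosen row of the design, and $x_j$ denotes the $j$th covariate in that row.

**Proof of Proposition 1.** Let $Q=n/N$. Let $\psi(k)$ equal $1$ or $-1$ according as the binary digit sum of $k$ is even or odd. Since $Q\ge N$, we may apply Lemma 1 with $H_0=\{k:\psi(k)=1\}$. Choose distinct $\alpha_1,\dots,\alpha_p\in\mathbb F_Q$, index the rows by $(u,v)$, and put $x_j=K_{\alpha_j}/N$. For $j\ne l$, the pair $(K_{\alpha_j},K_{\alpha_l})$ has mass function
$$N^{-2}\{1+\psi(k)\psi(k')\}. \tag{A.2}$$

Every spline $h$ with knots $\mathbb Z/d$ satisfies
$$\sum_{k=0}^{N-1}\psi(k)h(k/N)=0. \tag{A.3}$$
Indeed, the contribution of the $2^r$ points in $[i/d,(i+1)/d)$ is
$$\pm\,\Delta_{1/N}\Delta_{2/N}\Delta_{4/N}\cdots\Delta_{2^{r-1}/N}\,h(i/d).$$
These $r$ differences annihilate a polynomial of degree less than $r$. This is Prouhet's identity [11]. Equations (A.2) and (A.3) show that the $W_j$ are mutually orthogonal.

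Take $f_{0j}=b_{N,\psi}$ for $j\le s$. Since $\psi(K_{\alpha_j})=\psi(u)$ for every $j$, we have $f_0=c_0sN^{-\kappa}\psi(u)$ on the design. By (A.3), this vector is orthogonal to the whole model. Its distance from the model in $\|\cdot\|_n$ is therefore $c_0sN^{-\kappa}$. ∎

**Proof of Theorem 1.** We divide the active covariates into two sets. The first forces a large bias in small models, and the second forces a large stochastic error in large models. Write $D=D_\gamma$ and $\rho=\rho_\gamma$. Since $D\ge n^{1/(2\kappa+1)}$, we may assume that $D$ exceeds any fixed constant.

**Part I: The design.** Let $N$ be the power of two in $(D/16,D/8]$, and put $Q=n/(2N)\ge4n/D$. For type I, put $M=N$. For type II, let $M$ be the power of two in $[2Ns^{1/(2r)},4Ns^{1/(2r)})$. In both cases,
$$N\le M\le Ds^{(1-\gamma)/(2\kappa)},\qquad\text{so that}\qquad s^2M^{-2\kappa}\ge\rho^2. \tag{A.4}$$

By (1.4), the condition $\rho\le1$ gives $Q\ge4s$ and $D^{2\kappa}\ge s^{1+\gamma}$. Since $\kappa\ge1$, the latter implies
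$$\frac n{D^2}=D^{2\kappa-1}s^{-\gamma}\ge s^{1-(1+\gamma)/(2\kappa)}\ge s^{(1-\gamma)/(2\kappa)}.$$
Thus $Q\ge M\ge N$.

Apply Lemma 1 with $H_0=H$, and choose a map $\chi:\mathbb F_Q\to\mathcal G_M$ whose fibers have equal size. Choose distinct $\alpha_1,\dots,\alpha_s\in\mathbb F_Q$. For $j>s$, choose $\alpha_j$ outside this set, keeping all values distinct if $p\le Q$. Partition $\{1,\dots,s\}$ into sets $\mathcal A$ and $\mathcal B$, each of size at least $s/3$.

Index the $n$ rows by $(t,u,v)\in\{0,1\}\times H\times\mathbb F_Q$, and put
$$x_j=\begin{cases}\chi(v),&j\in\mathcal A\text{ and }t=1,\\K_{\alpha_j}/N,&\text{otherwise}.\end{cases}$$
Lemma 1 gives three properties.

- **(D1)** Given $t=0$, each $x_j$ with $j\le s$ is uniform on $\mathcal G_N$ and independent of each other single covariate.
- **(D2)** Given $t=1$, each $x_j$ with $j\notin\mathcal A$ is independent of $v$.
- **(D3)** Unconditionally, each $x_j$ with $j\in\mathcal B$ is uniform on $\mathcal G_N$ and independent of each other single covariate.

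If $p\le Q$, then (D1) holds for all $j$. For type I, restricting to the rows with $t=0$ then proves the inequality in Remark 3.

Let $f_{0j}(x)=x$ for $j\in\mathcal B$, and let $f_{0j}=b=b_{M,\omega}$ for $j\in\mathcal A$. We choose $\omega$ next.

**Part II: The bias of small models.** Let $f=\sum_jh_j(x_j)$, with $h_j\in V_j$, be any member of a model, and write $\mathcal E=\|f-f_0\|_n$. Taking the variance on the rows with $t=0$ and using (D1) gives
$$\sum_{j\in\mathcal A}\operatorname{sd}_N(h_j-b)^2\le2\mathcal E^2. \tag{A.5}$$
On the rows with $t=1$, take the conditional mean given $v$. By (D2), all terms outside $\mathcal A$ become constants. Jensen's inequality gives
$$\operatorname{sd}_M\Big(\sum_{j\in\mathcal A}(h_j-b)\Big)^2\le2\mathcal E^2. \tag{A.6}$$

*Type I.* Call a model *small* if the restriction of its common space $V$ to $\mathcal G_N$ has dimension at most $N/8$. Let $P_V$ be the projection in $\mathbb R^N$ onto this restriction. For uniform random signs $\omega$ and an independent standard Gaussian vector $Z$,
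$$\mathbb E\,e^{\|P_V\omega\|^2/4}=\mathbb E\,e^{\langle P_VZ,\omega\rangle/\sqrt2}\le\mathbb E\,e^{\|P_VZ\|^2/4}\le2^{N/16}.$$
Hence $\mathbb P(\|P_V\omega\|^2>N/2)\le e^{-N/16}$.

If $c\le1/256$, the list has fewer than $e^{N/16}$ members. We can therefore fix signs $\omega$ with $\|\omega-P_V\omega\|^2\ge N/2$ for every small model in the list. The space $V$ contains $\sum_{j\in\mathcal A}h_j$ and the constants. So (A.6) and (A.4) yield
$$2\mathcal E^2\ge\tfrac12|\mathcal A|^2c_0^2N^{-2\kappa}\gtrsim\rho^2.$$

*Type II.* Call a model *small* if $\Lambda d\le N/(2r)$. Its knots are then at least $2r/N$ apart. Take $\omega_i=1$ for odd $i$ and $\omega_i=0$ for even $i$. Since $M/N$ is even, $b$ vanishes on $\mathcal G_N$. Also $\ell(b)=2^{r-3}c_0M^{-\kappa}$ and $(N/M)^r\le s^{-1/2}$. Lemma 2, (A.5), (A.6) and Cauchy–Schwarz give
$$\begin{aligned}
|\mathcal A|\,\ell(b)&\le\ell\Big(\sum_{j\in\mathcal A}(h_j-b)\Big)+\sum_{j\in\mathcal A}\ell(h_j)\\
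&\le C\mathcal E+Cs^{-1/2}\sum_{j\in\mathcal A}\operatorname{sd}_N(h_j)\ \le\ C\mathcal E.
\end{aligned}$$
Thus $\mathcal E^2\gtrsim s^2M^{-2\kappa}\ge\rho^2$.

For both types, (3.1) and (3.2) now hold for every small model and every $Y$.

**Part III: Fits in the remaining models.** In a type I model that is not small, $m_j>N/8-1$ for $j\in\mathcal B$.

In a type II model that is not small, every B-spline has support of length less than $2r^2\Lambda^2/N$. Select points of $\mathcal G_N$ that are $\lceil2r^2\Lambda^2\rceil$ grid steps apart. At each selected point, choose a B-spline that is nonzero there. It vanishes at all other selected points, so $m_j+1\ge N/\lceil2r^2\Lambda^2\rceil$.

In either case there is an integer $m\asymp D$, the same for all these models, such that $m_j-1\ge m$ for every $j\in\mathcal B$.

Fix such a model. For $j\in\mathcal B$, let $a_j$ be the centered vector of the covariate $x_j$. Then $\|a_j\|^2=n(1-N^{-2})/12\ge n/16$. By (D3), centered functions of $x_j$ are orthogonal to all functions of any other single covariate. Therefore
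$$\|f-f_0\|^2\ge\sum_{j\in\mathcal B}\|g_j-a_j\|^2, \tag{A.7}$$
and the projected partial residual in Definition 1 equals
$$z_j:=P_jY=P_j(a_j+\varepsilon).$$

Let $\xi_j$ be the projection of $\varepsilon$ onto $W_j\cap a_j^\perp$. The variables $\|\xi_j\|^2$, $j\in\mathcal B$, are independent chi-squares with at least $m$ degrees of freedom. Call $j$ *good* if $\|\xi_j\|^2>m/2$. By the Chernoff bound, each index fails to be good with probability at most $e^{-m/16}$. The probability that at least half of $\mathcal B$ fails is at most $2^{|\mathcal B|}e^{-m|\mathcal B|/32}$.

Also $\mathbb P(\|\varepsilon\|>2\sqrt n)\le e^{-n/2}\le e^{-sD/2}$. For sufficiently small $c$, a union bound over the list gives an event of probability at least $1-e^{-csD}$ on which $\|\varepsilon\|\le2\sqrt n$ and, in every listed model that is not small, at least half of $\mathcal B$ is good. We work on this event, recalling that $sD=n\rho^2$.

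Let $j$ be good. Projection onto $W_j\cap a_j^\perp$ annihilates $a_j$ and sends $z_j$ to $\xi_j$. Hence $\operatorname{dist}(z_j,\mathbb Ra_j)\ge\|\xi_j\|$. Moreover, $\|z_j\|\le\|a_j\|+2\sqrt n\le9\|a_j\|$. Computing the sine of the angle between $a_j$ and $z_j$ in two ways gives
$$\delta_j:=\operatorname{dist}(a_j,\mathbb Rz_j)=\frac{\|a_j\|}{\|z_j\|}\operatorname{dist}(z_j,\mathbb Ra_j)\ge\sqrt{\frac m{162}}. \tag{A.8}$$
An isotropic fit has $\hat g_j\in\mathbb Rz_j$. By (A.7) and (A.8),
$$\|\hat f-f_0\|^2\ge|\mathcal B|m/324\gtrsim n\rho^2.$$
This proves (3.1).

**Part IV: Posteriors in the remaining models.** For $j\in\mathcal B$, the sum of squares $\|Y-f\|^2$ equals $\|z_j-g_j\|^2$ plus a term free of $g_j$. The posterior of an isotropic prior is therefore invariant under $g_j\mapsto O_jg_j$, for every orthogonal map $O_j$ of $W_j$ that fixes $z_j$.

Fix a parameter value, and draw such maps independently from Haar measure for the good indices. Let $a_j'$ be the component of $a_j$ orthogonal to $z_j$, so that $\|a_j'\|=\delta_j$. The component of $O_jg_j$ orthogonal to $z_j$ is a multiple of a vector $w_j$ that is uniform on the unit sphere of $W_j\cap z_j^\perp$. By (F2),
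$$\|O_jg_j-a_j\|^2\ge\delta_j^2-\langle a_j',w_j\rangle^2\ge\tfrac34\delta_j^2,$$
except with probability $2e^{-m/8}$, independently over $j$.

The probability of at least $|\mathcal B|/4$ exceptions is at most
$$2^{|\mathcal B|}(2e^{-m/8})^{|\mathcal B|/4}\le e^{-csD}.$$
Otherwise at least $|\mathcal B|/4$ good indices remain. By (A.7) and (A.8), the rotated parameter then has squared empirical error at least $c\rho^2$. Integrating over the posterior and using its invariance proves (3.2). ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** Extend each $f_{0j}$ to $\mathbb R$ by its Taylor polynomials at the endpoints, and multiply by a fixed smooth cutoff equal to one on $[0,1]$. The extension is compactly supported and of class $\mathcal C^\kappa$, with derivatives up to order $\kappa$ bounded by $C$.

*Scheme I.* By (F1), choose $G_j$ with $\|G_j-f_{0j}\|_\infty\le Cd^{-\kappa}$, and apply the triangle inequality.

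*Scheme II.* Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\kappa-1$. Convolve $f_{0j}$ with this kernel at bandwidth $\eta=d^{-1}s^{-1/(2r)}$. The resulting function $F_j$ satisfies
$$\|F_j-f_{0j}\|_\infty\le C\eta^\kappa,\qquad\|F_j^{(r)}\|_\infty\le C\eta^{\kappa-r}.$$
Lemma 3 gives independent splines $G_j$ with mean $F_j$ and
$$\|G_j-F_j\|_\infty\le Cd^{-r}\eta^{\kappa-r}=C\sqrt s\,\eta^\kappa.$$
At every $x$, both the squared bias and the variance of $\sum_jG_j(x_j)$ are therefore at most
$$Cs^2\eta^{2\kappa}=Cs^{2-\kappa/r}d^{-2\kappa}.$$
The same bounds give $\|G_j\|_\infty\le C\sqrt s$.

*Scheme III.* Let $A_{jl}$ be the approximant of $f_{0j}$ from (F1) on the knots $\mathbb Z/(2^ld)$. These spline spaces are nested, so
$$G_j=A_{j0}+\sum_{l\ge1}3^l\,1\{L_j\ge l\}(A_{jl}-A_{j,l-1})$$
belongs to $V_j$. Since $\sqrt3<2^\kappa$, Minkowski's inequality gives
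$$\big(\mathbb E\|G_j-A_{j0}\|_\infty^2\big)^{1/2}\le C\sum_{l\ge1}3^{l/2}(2^ld)^{-\kappa}\le Cd^{-\kappa}.$$
Taking expectations term by term gives $\mathbb EG_j=\lim_lA_{jl}=f_{0j}$. The errors are independent and centered, so their sum has second moment at most $Csd^{-2\kappa}$. Also $\mathbb E\|G_j\|_\infty\le C$. ∎

**Proof of Theorem 3.** Given Theorem 2, the argument follows standard methods for model selection [5] and posterior oracle inequalities [8].

Condition on the random choices of the scheme. Write the approximant from Theorem 2 as $f^*=\mu^*\mathbf 1+\sum_{j\in S_0}\widetilde X_j\beta_j^*$, omitting groups of dimension zero. Then $\|\beta_j^*\|\le\|G_j\|_\infty$.

Let $P_S$ project onto the span of $\mathbf 1$, $f_0$ and the spaces $W_j$ with $j\in S$. Put
$$\zeta=\max_S\{\|P_S\varepsilon\|^2-4\operatorname{pen}(S)\}\ge0.$$
Since $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$,
$$\mathbb Ee^{\zeta/4}\le2\sum_S\prod_{j\in S}\frac{2^{m_j/2}e^{-m_j}}p\le2(1+1/p)^p\le2e.$$
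In particular, $\mathbb E\zeta\le C$.

**Part I: Penalized least squares.** If $f$ uses only groups in $S$, then $f-f_0$ lies in the range of $P_S$. Hence
$$2|\langle\varepsilon,f-f_0\rangle|\le\tfrac12\|f-f_0\|^2+8\operatorname{pen}(S)+2\zeta.$$
Comparing (4.2) at $(\hat S,\hat f)$ and at $(S_0,f^*)$ gives
$$\tfrac12\|\hat f-f_0\|^2\le\tfrac32\|f^*-f_0\|^2+16\operatorname{pen}(S_0)+4\zeta.$$
Take expectations, and use (4.1) and $\mathbb Em_j\le Cd$. This proves (4.4).

**Part II: The posterior.** Let $\bar f_0$ be the mean of $f_0$ on the design. Since $W_j\perp\mathbf 1$, the posterior of $\mu$ is $\mathcal N(\bar Y,1/n)$ and is independent of $\beta$. Its expected contribution to $\|f-f_0\|^2$ is $2$. The remaining error is
$$q=\sum_j\widetilde X_j\beta_j-(f_0-\bar f_0\mathbf 1),$$
and the likelihood for $\beta$ is proportional to $\mathcal L=\exp\{\langle\varepsilon,q\rangle-\|q\|^2/2\}$.

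Work on the event $\|\varepsilon\|\le2\sqrt n$. Let $S$ be the latent set of groups drawn from the slab. The vector $q-\sum_{j\notin S}\widetilde X_j\beta_j$ lies in the range of $P_S$. Splitting $\varepsilon$ into $P_S\varepsilon$ and its complement therefore gives
$$|\langle\varepsilon,q\rangle|\le\tfrac14\|q\|^2+4\operatorname{pen}(S)+\zeta+2n\sum_{j\notin S}\|\beta_j\|. \tag{A.9}$$
Under $\Psi(\cdot\mid\lambda)$, the norm $\|\beta_j\|$ has the gamma distribution with shape $m_j$ and rate $\lambda$. Using $m_j\le n$, we obtain
$$\int e^{\|q\|^2/4}\mathcal L\,d\Pi\le e^\zeta\prod_j\Big\{\Big(1-\frac{2n}{\lambda_0}\Big)^{-m_j}+\theta_j(pe^{m_j})^4\Big\}\le e^\zeta\Big(e^{1/p}+\frac1p\Big)^p\le e^{\zeta+2}. \tag{A.10}$$

To bound $\int\mathcal L\,d\Pi$ from below, restrict to the set where
$$S=S_0,\qquad\|\beta_j-\beta_j^*\|\le n^{-2}\ \ (j\in S_0),\qquad\sum_{j\notin S_0}\|\beta_j\|\le n^{-1}.$$
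The first condition has prior probability at least $\frac12e^{-5\operatorname{pen}(S_0)}$. Given that condition, the last has probability at least $3/4$ by Markov's inequality. By the triangle inequality in the slab density, the $j$th ball has probability at least
$$e^{-\|\beta_j^*\|/n}\,\mathbb P\{\mathrm{Gamma}(m_j,1)\le n^{-3}\}\ge e^{-1-\|\beta_j^*\|/n}\,\frac{n^{-3m_j}}{m_j!}\ge e^{-1-\|\beta_j^*\|/n}\,n^{-4m_j}.$$
On this set, $\|q\|\le\|f^*-f_0\|+2$, because $s\le n$. Applying (A.9) again yields
$$-\log\int\mathcal L\,d\Pi\le C\Big\{1+\zeta+\|f^*-f_0\|^2+\sum_{j\in S_0}\Big(m_j\log n+\log p+\frac{\|\beta_j^*\|}n\Big)\Big\}. \tag{A.11}$$

By Jensen's inequality and (A.10),
$$\frac14\int\|q\|^2\,d\Pi(\cdot\mid Y)\le\zeta+2-\log\int\mathcal L\,d\Pi.$$
By Theorem 2, the right side of (A.11) has expectation at most $Cn\epsilon_n^2$ over the knots and the noise. Thus
$$\mathbb E\Big[1\{\|\varepsilon\|\le2\sqrt n\}\int\|f-f_0\|_n^2\,d\Pi(\cdot\mid Y)\Big]\le C\epsilon_n^2.$$
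Markov's inequality and $\mathbb P(\|\varepsilon\|>2\sqrt n)\le e^{-n/2}$ give (4.5). ∎
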